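# Stable Rankwise Fairness Under Convex Preferences with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankwise proportionality judges a federated model by the largest fraction of models that any one agent prefers to it. Known methods for optimizing it have costs that grow with the number $N$ of model parameters. We consider quasi-concave utilities with negligible ties, and ranks measured by a log-concave distribution, such as volume in a convex body. Our benchmark is the *$\varepsilon$-stable optimum*: the best guarantee that remains attainable however each of the $n$ agents re-ranks an $\varepsilon$ fraction of the models, while keeping her preferences convex.

Let $m=\min\{n,\varepsilon^{-2}\log 2n\}$. We prove three results.

(i) *A few random models suffice.* A slightly shrunken average of $m\cdot\mathrm{polylog}(1/\varepsilon)$ random models attains the stable optimum, up to $2\varepsilon$, with probability at least $\exp(-m\cdot\mathrm{polylog}(1/\varepsilon))$. The exponent is optimal up to the polylogarithmic factor.

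(ii) *Communication is dimension-free.* With shared randomness and unrestricted local computation, such a model can be found using $\mathrm{poly}(m,\log(1/\varepsilon))$ bits per agent. This holds even when the fraction of such models vanishes as $N$ grows.

(iii) *Stability cannot be dropped.* Approaching the exact optimum within $1/4$ takes $\Omega(N)$ bits, already for two linear utilities.

The main ingredient is a dimension-free removal theorem for arbitrary convex sets. Its proof uses the recently established Kannan–Lovász–Simonovits (KLS) inequality.

## 1. Introduction

In federated learning (FL), agents with different data must agree on one model while exchanging little information. The manuscript *Model-Agnostic and Fair Federated Learning Under Heterogeneous Preferences* (Anonymous) proposes an ordinal standard for this agreement. A model is *$\beta$-rankwise proportional* if no agent prefers more than a $\beta$ fraction of all models to it. That work shows that $\beta\approx1-1/n$ is always attainable, improves the bound for similar agents, and minimizes $\beta$ for concave utilities with the algorithm `RankFF`.

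Two obstacles remain when models and federations are large.

- *Dependence on the model size.* `RankFF` exchanges $N$-dimensional gradients. General methods for intersecting distributed convex sets also pay polynomially in $N$ (Vempala et al., 2020), and exact versions of that problem require this (Braverman et al., 2019).
- *Dependence on the population.* The guarantees under bounded footrule or edit distance become vacuous as $n$ grows.

Voting over randomly drawn models avoids the first obstacle, but can lose almost everything. In Example 1, two agents can both be given a rank near $0$, yet the best of $\exp(o(\sqrt N))$ random models is only about $1/2$-rankwise proportional. This leads to the following question.

> *Which rank guarantees can be reached with communication that does not depend on the size of the model?*

For convex preferences, we show that every guarantee that survives small changes to the rankings can be reached in this way.

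**Fairness Benchmark: The Stable Optimum.** Let $\beta_\varepsilon(I)$ be the supremum of the optimal $\beta$ over all convex instances obtained from $I$ by re-ranking an $\varepsilon$ fraction of the models for each agent. Theorem 3.1 gives one distribution, independent of the utilities, that puts dimension-free mass on models nearly attaining $\beta_\varepsilon(I)$. It follows from a geometric dichotomy (Theorem 3.2). Either the intersection of $n$ convex sets captures a shrunken average of a few samples with dimension-free probability, or cutting mass $\varepsilon$ from each set by a hyperplane destroys the intersection.

**Heterogeneity.** The stable optimum is $O(\sqrt{h+\varepsilon})$ under footrule heterogeneity $h$, and $O(h+\varepsilon)$ under edit heterogeneity $h$, for any number of agents (Theorem 4.1).

**Distributed Algorithm and Lower Bounds.** Our protocol `RankAvg` finds a $(\beta_\varepsilon(I)+2\varepsilon)$-rankwise proportional model that is approximately Pareto optimal (Theorem 5.1). Its cost per agent is bounded both by $\mathrm{poly}(n,\log(1/\varepsilon))$ and by $\mathrm{poly}(\log n,1/\varepsilon)$ bits. The first bound permits exponentially small $\varepsilon$, and hence exponentially small ranks. Theorem 6.1 shows that the exact optimum admits no such protocol. We count communication only, and the polynomials have large degree.

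**Related Work.** Alamdari et al. (2024) use Grünbaum's inequality to obtain rank $1-1/e$ for linear utilities on a polytope, and optimize the rank in time polynomial in the dimension. Chaudhury et al. (2024) bring the proportional veto core to FL. Chooi et al. (2026) find an approximate core element by voting over samples, so Example 1 limits the ranks that their approach can reach. Li et al. (2025) use shared random directions for dimension-free communication in FL. Their dimension-free bound on the number of rounds assumes smoothness and low effective rank.

The closest geometric result is the Gaussian correlation inequality of Royen (2014), extended by Nakamura and Tsuji (2025) to convex sets with a common barycenter. Example 1 shows that no dimension-free bound of that form holds for general log-concave measures. Theorem 3.2 recovers one after averaging, without assuming symmetry or enlarging the sets. The dimension-free Helly and Carathéodory theorems of Adiprasito et al. (2018) give points *near* the sets, which does not control ranks.

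## 2. Preliminaries

**Problem Setting.** Let $\mu$ be a probability measure on $\mathbb R^N$ with a log-concave density. The model space $P$ is the interior of its support. A *convex instance* $I$ consists of $\mu$ and utilities $u_1,\dots,u_n:P\to\mathbb R$ such that, for every $t$, the set $\{u_i\ge t\}$ is convex and $\mu\{u_i=t\}=0$. Define
$$\mathsf{rank}_i(\theta)=\mu\{u_i\ge u_i(\theta)\},\qquad T_i(r)=\{\theta\in P:\mathsf{rank}_i(\theta)\le r\},\qquad S(r)=\bigcap_iT_i(r).$$
For $r\in[0,1]$, the set $T_i(r)$ is convex and has measure $r$. The set $S(r)$ consists of the $r$-rankwise proportional models. The exact optimum is $\beta^*(I)=\inf_\theta\max_i\mathsf{rank}_i(\theta)$.

**Communication.** All parties know $\mu$ and share a source of randomness. Agent $i$ knows $u_i$ and communicates with a server, which outputs the model. Local computation is exact and unrestricted.

**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $0<\varepsilon\le1/2$ and
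$$L=\log(e/\varepsilon),\qquad m=\min\{n,\varepsilon^{-2}\log 2n\}.$$

## 3. Stable Rankwise Proportionality and Its Attainment by Averaging

### 3.1. The Stable Optimum

**Definition 1.** (Stable optimum) Two convex instances $I,I'$ with the same $\mu$ are *$\varepsilon$-close* if, for each $i$, the utilities $u_i$ and $u_i'$ induce the same order outside a set $A_i$ with $\mu(A_i)\le\varepsilon$. The *$\varepsilon$-stable optimum* is
$$\beta_\varepsilon(I)=\sup\{\beta^*(I'):I'\text{ is }\varepsilon\text{-close to }I\}.$$

Closeness is the continuous form of small edit distance. It implies
$$|\mathsf{rank}_i(\theta)-\mathsf{rank}'_i(\theta)|\le\varepsilon\quad\text{for }\theta\notin A_i.\tag{1}$$

**Connection to Volume.** If $\mu(S(r))>n\varepsilon$, some model in $S(r)$ avoids every $A_i$, so $\beta_\varepsilon(I)\le r+\varepsilon$. In particular, for a fixed instance with continuous utilities, $\beta_\varepsilon(I)\to\beta^*(I)$ as $\varepsilon\to0$. However, the stable optimum can be far smaller than volume suggests.

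**Example 1.** Let $\mu$ be uniform on $P=\{(x,y)\in\mathbb R^d\times\mathbb R^d:|x|+|y|<1\}$, with $u_1=-|x|$ and $u_2=-|y|$. For $r>2\varepsilon$, the set $T_i(r)\setminus A_i$ contains two opposite points. By (1) and convexity, the origin has rank at most $r+\varepsilon$ in every $\varepsilon$-close instance. Hence $\beta_\varepsilon(I)\le3\varepsilon$.

Now fix $r<1/2$. The variable $|x|$ has law $\mathrm{Beta}(d,d+1)$, so for large $d$ its $r$-quantile is at most $1/2-c_r/\sqrt d$, where $c_r>0$. Thus $S(r)\subseteq(1-2c_r/\sqrt d)P$, and $\mu(S(r))\le e^{-4c_r\sqrt d}$.

### 3.2. Averages of Random Models

Let $o$ be the barycenter of $\mu$ and let $X_1,\dots,X_\ell\sim\mu$ be independent. The *averaged measure* $\bar\mu$ is the law of
$$\eta\,o+(1-\eta)\frac{X_1+\dots+X_\ell}{\ell}.$$
The parameters $\ell=O(mL^7)$ and $\eta=e^{-\Theta(L)}$ depend only on $n$ and $\varepsilon$, and are fixed in Appendix B. The measure $\bar\mu$ is log-concave.

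**Theorem 3.1.** *For every convex instance $I$ and every $r>\beta_\varepsilon(I)+\varepsilon$,*
$$\bar\mu(S(r))\ge\exp(-CmL^8).$$

This follows from a statement about arbitrary convex sets.

**Theorem 3.2.** (Removal theorem) *Let $\mu$ have a log-concave probability density on $\mathbb R^N$, and let $K_1,\dots,K_n$ be convex. At least one of the following holds.*

1. *$\bar\mu(K_1\cap\dots\cap K_n)\ge\exp(-CmL^8)$.*
2. *There are affine functions $f_i$ with $\sum_if_i\equiv1$ and $\mu(K_i\cap\{f_i>0\})\le\varepsilon$ for all $i$. In particular, the trimmed sets $K_i\cap\{f_i\le0\}$ have no common point.*

*Proof sketch.* If the second alternative fails, each $K_i$ carries a log-concave law $\nu_i\le e^L\mu$, and these laws have the same barycenter. By KLS, an average of samples from $\nu_1$ is close to an average of samples from $\nu_i$, which lies in $K_i$. Closeness is not enough, because in high dimension that average may lie extremely near the boundary.

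We therefore split the samples into two halves and let each half absorb the error of the other. Every block of samples halves the remaining error, and the shrinkage removes what is left. The few directions in which some $\nu_i$ is thin are handled by a small-ball estimate. Appendix B proves both theorems. □

**Implications.** With constant probability, a shared list of $\exp(CmL^8)$ draws from $\bar\mu$ contains a $(\beta_\varepsilon(I)+2\varepsilon)$-rankwise proportional model. Such a model can therefore be named with $O(mL^8)$ bits, however many parameters it has.

## 4. Heterogeneity and Guarantees Independent of the Population

Define the footrule heterogeneity by
$$h_{\mathsf{fd}}=\max_{i,j}\int|\mathsf{rank}_i-\mathsf{rank}_j|\,d\mu.$$
Let the edit heterogeneity $h_{\mathsf{ed}}$ be the infimum of those $h$ for which every two agents have the same order outside some set of measure at most $h$. In this normalization, the bounds of Anonymous for arbitrary preferences over finitely many models are $\sqrt{2(n-1)h_{\mathsf{fd}}}$ and $2(n-1)h_{\mathsf{ed}}$.

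**Theorem 4.1.** *Every convex instance satisfies*
$$\beta_\varepsilon(I)\le\min\Big\{1-\tfrac1e,\ \ 2\sqrt{e(h_{\mathsf{fd}}+4\varepsilon)},\ \ (e+1)(h_{\mathsf{ed}}+2\varepsilon)\Big\}.$$

*Proof.* Let $0<r\le1$. By Grünbaum's inequality, the barycenter of $T_1(r)$ lies in every convex set $K$ with $\mu(T_1(r)\setminus K)<r/e$. Taking $r=1$ gives $\beta^*\le1-1/e$, as in Alamdari et al. (2024).

Markov's inequality gives $\mu(T_1(r)\setminus T_i(2r))\le h_{\mathsf{fd}}/r$. This is below $r/e$ when $r>\sqrt{eh_{\mathsf{fd}}}$, so $\beta^*\le2\sqrt{eh_{\mathsf{fd}}}$.

For $h>h_{\mathsf{ed}}$ we have $\mu(T_1(r)\setminus T_i(r+h))\le h$, as in (1). Taking $r>eh$ gives $\beta^*\le(e+1)h_{\mathsf{ed}}$.

Finally, passing to an $\varepsilon$-close instance increases $h_{\mathsf{fd}}$ by at most $4\varepsilon$, by (1), and increases $h_{\mathsf{ed}}$ by at most $2\varepsilon$. □

**Discussion of Theorem 4.1.** The last step applies to any existence bound for convex instances in terms of these two distances. The protocol below therefore attains every such bound, up to $O(\varepsilon)$ slack in the heterogeneity and in the rank. It does not need to know the heterogeneity.

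## 5. `RankAvg`: Fair Federated Learning with Dimension-Free Communication

**Theorem 5.1.** *For $0<\delta\le1/2$, there is a protocol in the model of Section 2 in which each agent sends and receives at most $\mathrm{poly}(m,L)\log(1/\delta)$ bits, with the following guarantee. On every convex instance, with probability at least $1-\delta$, it outputs a model $\theta$ such that*

1. *$\max_i\mathsf{rank}_i(\theta)\le\beta_\varepsilon(I)+2\varepsilon$;*
2. *the models that all agents weakly prefer to $\theta$ have measure at most $\varepsilon$.*

We use the following subroutine, constructed in Appendix C.

**Proposition 1.** *Let $\pi$ be a public log-concave probability density, let $b\ge1$, and let agent $i$ hold a convex set $K_i$. There is a protocol `Search` with $O(b^{11})$ bits per agent that returns either a point of $\bigcap_iK_i$ or "fail". If $\pi(\bigcap_iK_i)\ge e^{-b}$, it returns a point with probability at least $1/2$.*

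By Example 1, using only $\pi=\mu$ would force $b$ to grow with $N$. Theorem 3.1 supplies a measure for which it does not.

**Algorithm 1** `RankAvg`

1. Set $r_-=0$, $r_+=1$, $\theta=o$ and $b=CmL^8$.
2. While $r_+-r_->\varepsilon/(2n)$:
   - Let $r=(r_-+r_+)/2$.
   - Run `Search` on the sets $T_i(r)$ with $\pi=\bar\mu$ and with $\pi=\mu$. Repeat each run $\lceil C\log(\delta^{-1}\log(2n/\varepsilon))\rceil$ times.
   - If a point is returned, store it as $\theta$ and set $r_+=r$. Otherwise set $r_-=r$.
3. Output $\theta$.

*Proof of Theorem 5.1.* There are $O(\log(2n/\varepsilon))=O(m+L)$ iterations, which gives the bit count. With probability at least $1-\delta$, a point is returned in every iteration where one of the two measures gives $S(r)$ mass at least $e^{-b}$. In that case $r_-\le\beta_\varepsilon(I)+\varepsilon$ by Theorem 3.1, and $\mu(S(r_-))\le\varepsilon/2$.

The output lies in $S(r_+)$, which proves the first claim. Every model that all agents weakly prefer to it also lies in $S(r_+)$, and
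$$\mu(S(r_+))\le\mu(S(r_-))+n(r_+-r_-)\le\varepsilon.\qquad\square$$

## 6. Lower Bounds

**Theorem 6.1.** *Let $\mu$ be uniform on a Euclidean ball in $\mathbb R^N$. Suppose that, for every instance with two linear utilities, a protocol outputs a $(\beta^*(I)+1/4)$-rankwise proportional model with probability at least $1/2$. Then the agents send $\Omega(N)$ bits in the worst case.*

**Theorem 6.2.** *Let $\varepsilon\le1/400$ and let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. For every probability measure $\pi$ on $\mathbb R^n$, there is a convex instance with $n$ agents such that*
$$\pi\big(S(\beta_\varepsilon(I)+2\varepsilon)\big)\le\exp(-cm/L).$$

Thus $\beta_\varepsilon$ cannot be replaced by $\beta^*$ in Theorem 5.1. Moreover, no distribution chosen without seeing the utilities improves the exponent of Theorem 3.1 by more than a power of $L$. The proofs are in Appendix D.

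## 7. Conclusion

Under convex preferences, the exact rankwise optimum requires communication at least linear in the model size, while the stable optimum can be reached at a cost that does not depend on that size. The stable optimum also satisfies heterogeneity bounds that do not depend on the number of agents. It remains open whether $m\cdot\mathrm{polylog}(1/\varepsilon)$ bits per agent suffice to find a stably fair model, as they do to name one.

## References

Adiprasito, K., Bárány, I., Mustafa, N. H., and Terpai, T. Theorems of Carathéodory, Helly, and Tverberg without dimension. arXiv:1806.08725, 2018.

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024.

Anonymous. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript.

Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

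Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

Braverman, M., Kol, G., Moran, S., and Saxena, R. R. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, 2024.

Chooi, J., Gölz, P., Procaccia, A. D., Schiffer, B., and Zhang, S. Finding common ground in a sea of alternatives. arXiv:2603.16751, 2026.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

Eldan, R. and Klartag, B. Dimensionality and the stability of the Brunn–Minkowski inequality. arXiv:1110.6584, 2011.

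Gromov, M. and Milman, V. D. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 1983.

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

Huang, H., Slomka, B. A., and Werner, E. M. Ulam floating bodies. *J. London Math. Soc.*, 2019.

Koshevoy, G. and Mosler, K. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.

Li, Z., Ying, B., Liu, Z., Dong, C., and Yang, H. Achieving dimension-free communication in federated learning via zeroth-order optimization. In *ICLR*, 2025.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Nakamura, S. and Tsuji, H. The Gaussian correlation inequality for centered convex sets. Preprint, 2025.

Pinelis, I. F. and Sakhanenko, A. I. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 1986.

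Royen, T. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

Vempala, S. S., Wang, R., and Woodruff, D. P. The communication complexity of optimization. In *SODA*, 2020.

## A. Preliminaries on Log-Concave Measures

A law is *isotropic* if it has mean zero and identity covariance. For a random vector $Z$ we use the norm $\|Z\|_\psi=\inf\{R>0:\mathbb Ee^{|Z|/R}\le2\}$. Log-concavity is preserved by affine images, convolution, and multiplication by log-concave functions. We use the following results.

**(F1)** (Lovász & Vempala, 2007, Section 5.) A closed halfspace containing the barycenter of a log-concave law has mass at least $1/e$. This is Grünbaum's inequality. If the law is isotropic, its marginals in unit directions have density at most $1$.

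Consequently, for an isotropic log-concave law, a closed halfspace containing a point of norm at most $1/10$ has mass at least $1/4$, and a convex set of full measure contains the open ball of radius $1/e$ about the origin. By affine invariance, an affine function that is almost surely nonnegative under a log-concave law has standard deviation at most $e$ times its mean.

**(F2)** (Ibid., Theorem 5.14.) An isotropic log-concave density on $\mathbb R^D$ is at least $2^{-8D}$ on the ball of radius $1/9$ about the origin.

**(F3)** If $X$ is isotropic and log-concave and $f$ is $1$-Lipschitz, then $\mathbb P(|f(X)-\mathbb Ef(X)|\ge t)\le2e^{-ct}$. This is the KLS theorem (Bizeul et al., 2026, Theorem 1.1, building on work of Song and Zhang), in the concentration form that follows from Gromov and Milman (1983).

**(F4)** (Pinelis & Sakhanenko, 1986.) If $Z_1,\dots,Z_k$ are independent centered random vectors with $\|Z_j\|_\psi\le R$, their average satisfies $\mathbb P(|\bar Z|>t)\le2e^{-ckt^2/R^2}$ for $0<t\le R$.

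**Lemma 1.** *Let $\pi$ be log-concave and $K$ convex. Suppose $\pi(K\cap H)\ge\alpha>0$ for every closed halfspace $H\ni z$. Then there is a log-concave law $\nu\le\pi/\alpha$ on $K$ with barycenter $z$.*

*Proof.* Let $\varphi(t)=e^t$ for $t\le0$ and $\varphi(t)=1+t$ for $t\ge0$. The function
$$a\mapsto\int_K\varphi(\langle a,x-z\rangle)\,d\pi$$
is continuously differentiable. It dominates $\int_K\langle a,x-z\rangle_+\,d\pi$, which is continuous, positively homogeneous, and positive for $a\ne0$. It therefore has a minimizer $a$.

At the minimizer, the log-concave function $w(x)=\min\{1,e^{\langle a,x-z\rangle}\}$ satisfies $\int_K(x-z)w\,d\pi=0$. Since $w=1$ on a halfspace containing $z$, we have $\int_Kw\,d\pi\ge\alpha$. Take $\nu\propto w\mathbf 1_K\pi$. □

The next lemma converts concentration into transport, in the spirit of Eldan and Klartag (2011).

**Lemma 2.** *Let $\pi$ be isotropic and log-concave, and let $B\ge1$. Suppose two laws $\rho,\rho'$ give every Borel set $A$ mass at most $e^B\sqrt{\pi(A)}$. Then they have a coupling $(X,Y)$ with $\|X-Y\|_\psi\le CB$. In particular, this holds if $\rho,\rho'\le e^B\pi$.*

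*Proof.* A set of $\rho$-mass or $\rho'$-mass at least $1/2$ has $\pi$-mass at least $e^{-2B}/4$. By (F3), applied to a distance function, any two such sets are at distance less than $t=CB$. Hence $\rho(A)\le\rho'(A^t)+1/2$ for every closed $A$, where $A^t$ is its closed $t$-neighborhood. By Strassen's theorem (1965), this condition yields a coupling with $\mathbb P(|X-Y|\le t)\ge1/2$.

Keep a part of this coupling that has mass exactly $1/2$ and is supported on $\{|x-y|\le t\}$. The remaining marginals, doubled, satisfy the hypothesis with $B+1$. Iterating gives a coupling whose $j$th part has mass $2^{-j}$ and satisfies $|x-y|\le C(B+j)$. The bound on $\|X-Y\|_\psi$ follows. □

The *thin subspace* of a law is the span of the eigenvectors of its covariance with eigenvalue below $1/4$.

**Lemma 3.** *Let $\pi$ be isotropic and log-concave, let $B\ge1$, and let $Y\sim\nu\le e^B\pi$ be log-concave with mean $z$ and covariance $\Sigma$. Let $\Pi$ be the orthogonal projection onto its thin subspace $E$. Then*
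$$|z|\le CB,\qquad \tfrac1{16}e^{-2B}I\preceq\Sigma\preceq CB^2I,\qquad\dim E\le CB^2,\qquad\|\Sigma^{-1/2}\Pi(Y-z)\|_\psi\le CB.$$

*Proof.* Couple $Y$ with $X\sim\pi$ by Lemma 2. Then $|z|\le\mathbb E|X-Y|\le CB$. Comparing standard deviations along an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$, gives
$$\sum_j(\sqrt{\lambda_j}-1)^2\le\mathbb E|X-Y|^2\le CB^2.$$
This bounds $\|\Sigma\|$ and $\dim E$. Each marginal of $Y$ in a unit direction has density at most $e^B$, hence variance at least $e^{-2B}/12$. Finally, $\Sigma^{-1/2}\Pi(Y-z)$ is isotropic and log-concave in $E$. Its norm has mean at most $\sqrt{\dim E}$, and (F3) gives the last bound. □

## B. Proofs of Theorems 3.1 and 3.2

### B.1. Absorbing the Sampling Error

**Lemma 4.** *Let $\nu$ be isotropic and log-concave, and let $K$ be convex with $\nu(K)=1$. Let $X$ be a centered random vector that has a coupling with $Y\sim\nu$ satisfying $\|X-Y\|_\psi\le R$, where $R\ge1$. Let $M,p$ be positive integers, and let $\bar X$ be the average of $2Mp$ independent copies of $X$. For every fixed $v$ with $|v|\le1/(20M)$,*
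$$\mathbb P\big(\operatorname{dist}(\bar X+v,K)>2^{-M}\big)\le8M\exp\Big(-\frac{cp}{MR^2}\Big).$$

*Proof.* Let $\bar Y_1,\bar Y_2,\dots$ be independent averages of $p$ samples from $\nu$. We first show that, for every fixed $w$ with $|w|\le1/10$ and every integer $s\ge0$,
$$\mathbb P\big(\operatorname{dist}(\bar Y_1+\dots+\bar Y_s+w,\ sK)>2^{-s}|w|\big)\le2se^{-cp}.\tag{2}$$
We use induction on $s$. The cases $s=0$ and $w=0$ are immediate.

Otherwise put $\lambda=10|w|\le1$. By (F1) and Lemma 1, there is a law $\nu'\le4\nu$ with mean $w/\lambda$. Using Lemma 2, couple each sample of the first block with a sample from $\nu'$, independently of the other blocks. Let $\bar Y_1'$ be the average of the new samples. Then
$$\bar Y_1+w=\big[(1-\lambda)\bar Y_1+\lambda\bar Y_1'\big]+w',\qquad w'=-\lambda\big(\bar Y_1'-\bar Y_1-w/\lambda\big).$$
The bracket lies in $K$. By (F4), $|w'|\le\lambda/20=|w|/2$ except with probability $2e^{-cp}$. Since $w'$ is independent of the other blocks, we may condition on it and apply the induction hypothesis. As $K+(s-1)K=sK$, this proves (2).

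Now take $2Mp$ independent copies of $(X,Y)$ and split them into two halves. For $h=1,2$, let $\bar X^{(h)},\bar Y^{(h)}$ be the averages over half $h$, and put $D_h=\bar X^{(h)}-\bar Y^{(h)}+v$. Then
$$\bar X+v=\tfrac12\big(\bar Y^{(1)}+D_2\big)+\tfrac12\big(\bar Y^{(2)}+D_1\big).$$
By (F4), $|D_h|\le1/(10M)$ except with probability $2e^{-cp/(MR^2)}$. Within each parenthesis the two terms are independent. Condition on $D_h$ and apply (2) with $s=M$ and $w=MD_h$. This places that parenthesis within $2^{-M}$ of $K$, except with further probability $2Me^{-cp}$. Convexity of the distance to $K$ finishes the proof. □

### B.2. Proof of Theorem 3.2

By affine invariance, assume that $\mu$ is isotropic. Set
$$M=\lceil C_1L\rceil,\qquad\eta=20\cdot2^{-M},\qquad p=\lceil C_2mL^6\rceil,\qquad\ell=2Mp,$$
where first $C_1$ and then $C_2$ are chosen sufficiently large. Suppose the second alternative fails. Then $\mu(K_i)>\varepsilon$ for every $i$, since otherwise we could take $f_i\equiv1$ and all other functions zero.

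**Step 1: A common barycenter.** Consider the nonempty compact convex sets
$$Z_i=\Big\{\frac1\varepsilon\int x\,w(x)\,d\mu:\ 0\le w\le\mathbf 1_{K_i},\ \int w\,d\mu=\varepsilon\Big\}.$$
These are zonoid regions (Koshevoy & Mosler, 1997). See Huang et al. (2019) for their relation to halfspace depth.

Suppose they have no common point. Separating $\prod_iZ_i$ from the diagonal gives vectors $a_i$ with $\sum_ia_i=0$ and $\sum_ih_i=-1$, where $h_i=\max_{Z_i}\langle a_i,\cdot\rangle$. Put $f_i=\langle a_i,\cdot\rangle-h_i$, so that $\sum_if_i\equiv1$. If $K_i\cap\{f_i>0\}$ had measure at least $\varepsilon$, its barycenter would be a point of $Z_i$ at which $f_i>0$, contrary to the definition of $h_i$. So the second alternative would hold.

Hence there is a point $z\in\bigcap_iZ_i$. Fix $i$ and $a\ne0$, and choose $t$ so that the cap $K_i\cap\{\langle a,x\rangle\ge t\}$ has measure $\varepsilon$. The barycenter $y$ of this cap maximizes $\langle a,\cdot\rangle$ over $Z_i$, so $\langle a,y\rangle\ge\langle a,z\rangle$. Grünbaum's inequality on the cap gives
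$$\mu\big(K_i\cap\{\langle a,x\rangle\ge\langle a,z\rangle\}\big)\ge\varepsilon/e=e^{-L}.$$
By Lemma 1, each $K_i$ carries a log-concave law $\nu_i\le e^L\mu$ with barycenter $z$.

**Step 2: Normalization.** Let $\Sigma_i$ be the covariance of $\nu_i$. Put $W_i=\Sigma_i^{-1/2}$ and $\tilde K_i=W_i(K_i-z)$. By Lemma 3, $\|W_i\|\le4e^L$ and $|z|\le CL$. By (F1), $\tilde K_i$ contains the open ball of radius $1/e$ about the origin.

If $m=n$, let $\Pi_i$ be the orthogonal projection onto the thin subspace of $\nu_i$. If $m<n$, let $\Pi_i=0$. Couple $X\sim\nu_1$ with $Y\sim\nu_i$ by Lemma 2. Then
$$W_i(I-\Pi_i)(X-z)-W_i(Y-z)=W_i(I-\Pi_i)(X-Y)-W_i\Pi_i(Y-z).$$
When $m=n$, we have $\|W_i(I-\Pi_i)\|\le2$, so by Lemma 3 this vector has $\psi$-norm at most $R=CL$. When $m<n$, it has $\psi$-norm at most $R=CL/\varepsilon$.

**Step 3: The favorable events.** Let $\bar X$ be the average of $\ell$ independent samples from $\nu_1$. Put $v_i=-\eta W_iz/(1-\eta)$. For large $C_1$, we have $\eta\le1/2$ and $|v_i|\le CLe^L2^{-M}\le1/(20M)$. By Lemma 4, each event
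$$\mathcal G_i=\big\{\operatorname{dist}\big(W_i(I-\Pi_i)(\bar X-z)+v_i,\ \tilde K_i\big)\le2^{-M}\big\}$$
fails with probability at most $8Me^{-cp/(MR^2)}$.

Let $\Pi$ project onto the sum of the ranges of the $\Pi_i$, and let $D$ be its rank. Define
$$\mathcal G_0=\{|\Pi(\bar X-z)|\le\xi\},\qquad\xi=2^{-M}e^{-L}/4,\qquad q=\mathbb P(\mathcal G_0).$$
If $D=0$, then $q=1$. Otherwise $m=n$, which implies $\log n\le CL$, and Lemma 3 gives $D\le CnL^2$. The vector $\Pi(\bar X-z)$ is centered and log-concave, with covariance at most $(CL^2/\ell)I\preceq I$. Making it isotropic can only increase its norm. Hence (F2) gives
$$q\ge\Big(\frac{\xi}{256\sqrt D}\Big)^D\ge e^{-CnL^3}.$$

If $m=n$, then $MR^2\le CL^3$. If $m<n$, then $MR^2\le CL^3\varepsilon^{-2}$, $q=1$ and $m=\varepsilon^{-2}\log2n$. In both cases a large $C_2$ ensures $8nMe^{-cp/(MR^2)}\le q/2$. Thus $\mathcal G_0,\dots,\mathcal G_n$ hold together with probability at least $q/2$.

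**Step 4: Exact membership.** Put $\theta=(1-\eta)\bar X$. For each $i$,
$$W_i(\theta-z)=(1-\eta)\big[W_i(I-\Pi_i)(\bar X-z)+v_i+W_i\Pi_i(\bar X-z)\big].$$
On $\mathcal G_0\cap\mathcal G_i$, the bracket is within $2\cdot2^{-M}=\eta/10$ of $\tilde K_i$. Since $\tilde K_i$ contains the ball of radius $1/e$, we get
$$W_i(\theta-z)\in(1-\eta)\tilde K_i+\eta\tilde K_i=\tilde K_i.$$
That is, $\theta\in K_i$. Finally, $\nu_1^{\otimes\ell}\le e^{L\ell}\mu^{\otimes\ell}$, so
$$\bar\mu\Big(\bigcap_iK_i\Big)\ge e^{-L\ell}q/2\ge e^{-CmL^8}.\qquad\square$$

### B.3. Proof of Theorem 3.1

We may assume $r<1$. Apply Theorem 3.2 to $K_i=T_i(r)$, and suppose that the second alternative holds. Put $A_i=K_i\cap\{f_i>0\}$ and define
$$-u_i'(x)=\begin{cases}\mathsf{rank}_i(x)&x\in K_i\setminus A_i,\\ r+\arctan f_i(x)&x\in A_i,\\ 2+\mathsf{rank}_i(x)&x\in P\setminus K_i.\end{cases}$$
Every superlevel set of $u_i'$ has the form $T_i(s)\cap\{f_i\le t\}$ with $t\in[0,\infty]$, so it is convex. Since $r>\varepsilon$, no $f_i$ is a positive constant, so all level sets of $u_i'$ are null. The order outside $A_i$ is unchanged. Thus $I'$ is a convex instance that is $\varepsilon$-close to $I$.

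Because $\sum_if_i\equiv1$, every model lies outside $K_i\setminus A_i$ for some $i$. Its new rank for that agent is at least $r-\varepsilon$. Hence $\beta^*(I')\ge r-\varepsilon>\beta_\varepsilon(I)$, a contradiction. So the first alternative holds. □

## C. Proof of Proposition 1

Let $K=\bigcap_iK_i$ and $B=C_3b$, where $C_3\ge10$ is a large absolute constant. To *report* a number means to clip it to $[-e^B,e^B]$ and round it down to a multiple of $\xi=e^{-2B}$. A report takes $O(B)$ bits.

`Search` runs for at most $CB^5$ phases. Each phase starts with a public log-concave law $\pi$, works in coordinates where $\pi$ is isotropic, and either finds a point of $K$ or updates $\pi$. The protocol returns "fail" if a step cannot be completed within its stated budget.

The construction combines three known techniques. These are the distributed center-of-gravity method (Vempala et al., 2020), rejection sampling from shared randomness (Harsha et al., 2010), and stochastic localization (Eldan, 2013) in its Gaussian-channel form (El Alaoui & Montanari, 2022).

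We analyze a phase under the assumption $\pi(K)\ge e^{-B}$. Let $\nu$ be $\pi$ conditioned on $K$, with $z,\Sigma,E,\Pi$ as in Lemma 3. Write $\sigma(a)=\langle a,\Sigma a\rangle^{1/2}$.

### C.1. Finding a Useful Direction

Let $X_0=0$, and draw public samples $X_1,\dots,X_k\sim\pi$, where $k=\lceil CB^2\rceil$. For the analysis only, couple each $X_j$ with $Y_j\sim\nu$ by Lemma 2, independently for different $j$.

Call $j\ge1$ *typical* if both $|X_j-Y_j|$ and $|\Sigma^{-1/2}\Pi(Y_j-z)|$ are at most $CB$. The constant is chosen so that this has probability at least $7/8$. Except with probability $2e^{-B}$, the following both hold.

(a) $|X_j-Y_j|\le e^B$ for every $j\ge1$.

(b) For every $h\in E$, some typical $j$ has $\langle h,X_j\rangle\ge|h|/10$.

Part (a) is a union bound. For (b), each of the events in question has probability at least $1/4-1/8$ by (F1), and they form a class of VC dimension at most $\dim E+1\le CB^2$. By the net theorem (Blumer et al., 1989), $C(d+B)$ samples meet every event of probability at least $1/8$ in a class of VC dimension $d$, except with probability $e^{-B}$. Assume (a) and (b) from now on.

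Let $\Delta$ be the simplex of weights on $\{0,\dots,k\}$. The parties keep a public list of vectors $v^t\in\mathbb R^{k+1}$, initially empty. They repeat the following steps as long as some $w^*\in\Delta$ has $\langle w^*,v^t\rangle\ge\xi$ for all $t$.

1. Let $w$ be the centroid of $Q=\{w'\in\Delta:\langle w',v^t\rangle\ge0\text{ for all }t\}$, and put $\theta=\sum_jw_jX_j$.
2. Each agent says whether $\theta\in K_i$. If all say yes, return $\theta$.
3. Otherwise one objecting agent chooses an affine function $g_t$ with $|\nabla g_t|=1$, $g_t\ge0$ on $K_i$, and $g_t(\theta)\le0$. She reports $g_t(X_0),\dots,g_t(X_k)$, and the server broadcasts these values as the next vector $v^t$.

Since $z$ and the $Y_j$ lie in $K$,
$$g_t(0)\ge-|z|,\qquad g_t(X_j)\ge\langle\nabla g_t,X_j-Y_j\rangle\quad(j\ge1).\tag{3}$$
By (a), no value is clipped from below, so $\langle w,v^t\rangle\le g_t(\theta)\le0$. If $v^t$ is a constant vector, the loop stops. Otherwise Grünbaum's inequality shows that $Q$ loses at least a $1/e$ fraction of its volume.

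While the loop continues, $Q$ contains $(1-\omega)w^*+\omega\Delta$, where $\omega=e^{-3B}/4$. The loop therefore ends within $O(kB)=O(B^3)$ iterations, using $O(B^6)$ bits per agent.

Suppose no point was returned. By the minimax theorem, there is a probability vector $(\lambda_t)$, computable from the public list, with $\sum_t\lambda_tv^t_j\le\xi$ for every $j$. Hence
$$\sum_t\lambda_t\min\{g_t(X_j),e^B\}\le2\xi\qquad(0\le j\le k).\tag{4}$$
Put $a=\sum_t\lambda_t\nabla g_t$ and $\gamma=\langle a,z\rangle$.

**Claim 1.** *$\gamma\ge e^{-B}/12$ and $|a|\le CB\gamma$.*

*Proof.* By (F1),
$$\langle\nabla g_t,z\rangle+g_t(0)=g_t(z)\ge\sigma(\nabla g_t)/e.$$
The inequality remains true with $g_t(0)$ replaced by $e^B$, because $|z|+\sigma(\nabla g_t)\le CB\le e^B$. Averaging, and using (4) with $j=0$ and Lemma 3, we obtain
$$\gamma+2\xi\ge\frac1e\sum_t\lambda_t\sigma(\nabla g_t)\ge\frac1e\max\Big\{\sigma(a),\frac{e^{-B}}4\Big\}.$$
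Thus $\gamma\ge e^{-B}/12\ge\xi$ and $\sigma(a)\le9\gamma$. By (a), (3) and (4), we also have $\langle a,X_j-Y_j\rangle\le2\gamma$ for every $j\ge1$.

Write $a=a'+a''$ with $a'\in E$ and $a''\perp E$. Since $\sigma(a)^2=\sigma(a')^2+\sigma(a'')^2$, we have $\sigma(a')\le9\gamma$ and $|a''|\le2\sigma(a'')\le18\gamma$. Take the typical index $j$ given by (b) for $h=a'$. Then
$$\frac{|a'|}{10}\le\langle a',X_j\rangle=\langle a,X_j-Y_j\rangle-\langle a'',X_j-Y_j\rangle+\langle a',Y_j-z\rangle+\gamma-\langle a'',z\rangle.$$
The third term is at most $\sigma(a')\,|\Sigma^{-1/2}\Pi(Y_j-z)|$. So every term on the right is at most $CB\gamma$, and the claim follows. □

### C.2. Publishing the Direction with Noise

For a public standard Gaussian vector $G$, the agents can report the numbers $\langle\nabla g_t,G\rangle$. The server then learns $\langle a,G\rangle$ within $\xi$, at a cost of $O(B^4)$ bits. The probability that clipping affects any of these reports during the phase is at most $e^{-B}$.

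By Claim 1, $|a|\ge\gamma/|z|\ge ce^{-B}/B$, which is much larger than $\xi$. From the median of $|\langle a,G\rangle|$ over $CB$ fresh vectors, the server obtains a number $s$ with $s/2\le|a|\le s$, except with probability $e^{-B}$. The vector $\hat a=a/s$ then satisfies
$$|\hat a|\le1,\qquad\langle\hat a,z\rangle\ge c/B.\tag{5}$$

The server now examines up to $B^2$ fresh public Gaussian vectors. It accepts each with probability $\min\{1,e^{\langle\hat a,G\rangle}/B\}$ and announces the first accepted one. This costs $O(B^6)$ bits.

With exact inner products, each trial succeeds with probability at least $1/(2B)$. The accepted vector has density proportional to that of $N(\hat a,I)$ multiplied by $\min\{1,Be^{-\langle\hat a,G\rangle}\}$. Under $N(\hat a,I)$, this factor differs from $1$ with probability at most $e^{-(\log B-1)^2/2}$. Rounding changes each acceptance probability by at most $\xi/s\le CBe^{-B}$. The announced vector is therefore within total variation distance $B^{-10}$ of $N(\hat a,I)$.

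### C.3. Updating the Public Law

Let $G$ be the announced vector. Draw a fresh public sample $X\sim\pi$, and let $\tau=c_0B^{-3}$ for a small absolute constant $c_0$. The next law is
$$d\pi'(x)\propto\exp\big(-\tfrac{\tau^2}2|x-X-G/\tau|^2\big)\,d\pi(x),$$
which is again log-concave.

**Claim 2.** *If (5) holds and $G\sim N(\hat a,I)$, then $\mathbb E\log\pi'(K)\ge\log\pi(K)+cB^{-4}$.*

*Proof.* Put $V=X+(G-\hat a)/\tau$, and let $\pi_V$ be the conditional law of $X$ given $V$. Define $f_0(x)=e^{\tau\langle\hat a,x\rangle}$ and $f=f_0\mathbf 1_K$. Then $\pi'\propto f_0\pi_V$, so, writing $\pi(f)$ for $\int f\,d\pi$,
$$\log\pi'(K)=\log\pi_V(f)-\log\pi_V(f_0).$$
By Jensen's inequality and (F3), $\mathbb E\log\pi_V(f_0)\le\log\pi(f_0)\le C\tau^2$. Jensen's inequality also gives $\log\pi(f)\ge\log\pi(K)+\tau\langle\hat a,z\rangle$.

Let $\rho=f\pi/\pi(f)$. By Cauchy–Schwarz, $\rho(A)\le e^{B+1}\sqrt{\pi(A)}$ for every Borel set $A$. Lemma 2 therefore couples $X$ with $X'\sim\rho$ so that $\mathbb E|X-X'|^2\le CB^2$.

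Let $q_\pi$ and $q_\rho$ be the densities of $\pi$ and $\rho$ convolved with $N(0,\tau^{-2}I)$. Bayes' rule gives $\pi_V(f)/\pi(f)=q_\rho(V)/q_\pi(V)$. By joint convexity of relative entropy,
$$\mathbb E\log\frac{\pi_V(f)}{\pi(f)}=-\mathrm{KL}(q_\pi\|q_\rho)\ge-\frac{\tau^2}2\mathbb E|X-X'|^2\ge-C\tau^2B^2.$$
The expected gain is thus at least $c\tau/B-C\tau^2B^2$. For small $c_0$ this is at least $cB^{-4}$. □

**Completing the proof.** Consider the idealized process that uses exact samples from $N(\hat a,I)$. Stop it when a point is returned, when $\pi(K)<e^{-B}$, or when a phase fails to produce a vector satisfying (5).

By Claim 2, the stopped process $-\log\pi(K)$ is a nonnegative supermartingale. It starts at a value at most $b$ and loses at least $cB^{-4}$ in expectation at every update. Hence it exceeds $B$ with probability at most $b/B\le1/10$. The expected number of updates is at most $bB^4/c$, so the budget of $CB^5$ phases is exhausted with probability at most $1/10$.

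Within that budget, the exceptional events of C.1 and C.2 and the total variation errors contribute at most $CB^5\cdot B^{-9}\le1/10$. The protocol therefore returns a point with probability at least $1/2$. It uses $O(B^{11})$ bits per agent, and every returned point has been approved by all agents. □

## D. Missing Proofs from Section 6

### D.1. Proof of Theorem 6.1

Scale the ball to have radius $\sqrt N$ and center $0$. For a unit vector $v\perp e_1$, take the utilities
$$u_\pm(\theta)=\pm\theta_1+\frac3{\sqrt N}\langle v,\theta\rangle.$$
Their laws under $\mu$ do not depend on $v$ and converge to $N(0,1)$ as $N\to\infty$. Models near $\sqrt N\,v$ give both agents utility near $3$, so $\beta^*\le0.01$ for large $N$.

A standard Gaussian exceeds $1/2$ with probability more than $0.3$. Hence, for large $N$, a $0.26$-rankwise proportional model has both utilities at least $1/2$, and so $\langle v,\theta\rangle\ge\sqrt N/6$. For a fixed model and uniformly random $v$, the standard bound on spherical caps shows that this has probability at most $e^{-(N-1)/72}$.

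If the agents send at most $t$ bits, then for each value of its randomness the server has at most $2^{t+1}$ possible outputs. Therefore $2^{t+1}e^{-(N-1)/72}\ge1/2$, and $t=\Omega(N)$. □

### D.2. Proof of Theorem 6.2

Let $s=\min\{n,\lfloor(400\varepsilon)^{-2}\rfloor\}$. For each $z\in\{0,40\varepsilon\}^n$ with at most $s$ nonzero coordinates, define an instance $I_z$ by $u_i(\theta)=-|\theta_i-z_i|$. Note that $|z|\le1/10$.

We first show that $\beta_\varepsilon(I_z)\le9\varepsilon$. Let $\mu_z=N(z,I)$ and
$$U_i=\{\theta:|\theta_i-z_i|\le10\varepsilon,\ |\langle z,\theta-z\rangle|\le1\}.$$
This set is symmetric about $z$. Under $\mu_z$, its first condition has probability at least $7.9\varepsilon$. Given the first condition, the second has probability at least $0.99$ by Chebyshev's inequality. Hence $\mu_z(U_i)>7\varepsilon$.

On $U_i$ we have $d\mu_z/d\mu\le3$. A set $A_i$ with $\mu(A_i)\le\varepsilon$ therefore covers less than half of $U_i$ in $\mu_z$-measure. So $U_i\setminus A_i$ contains two points with midpoint $z$. Both have rank at most $8\varepsilon$. By (1) and convexity, $z$ has rank at most $9\varepsilon$ for every agent in every $\varepsilon$-close instance.

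If $\mathsf{rank}_i(\theta)\le11\varepsilon$ in $I_z$, then $|\theta_i-z_i|<20\varepsilon$. Thus the sets $S(\beta_\varepsilon(I_z)+2\varepsilon)$ are disjoint for different $z$.

There are at least $\max\{2^s,(n/s)^s\}\ge\exp(cs\log(2n/s))$ choices of $z$. If $s=n$, this exponent is at least $cm$. Otherwise $s\ge c\varepsilon^{-2}$ and $\log2n\le CL\log(2n/s)$, so the exponent is at least $cm/L$. One of the disjoint sets therefore has $\pi$-measure at most $\exp(-cm/L)$. □
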